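# Minimax data collection design for the fixed effects panel data model with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how a supervision budget should be divided between the number and the precision of training examples in the fixed effects panel data model. For first-order autoregressive (AR(1)) errors, Gnecco, Nutarelli and Selvi (2021) found the best cost per example among designs that pay the same for every example, for one estimator, and under an unproved hypothesis. We prove that hypothesis and remove both restrictions.

We consider a fixed number of units and Gaussian errors with known stationary correlation, whose reciprocal spectral density has absolutely summable Fourier coefficients. We determine the exact large-budget constant of the minimax generalization error, over all estimators and all adaptive designs that fix each cost before seeing the corresponding input.

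For AR(1) errors with coefficient $\rho\le0$, a constant cost remains asymptotically minimax. For $\rho>0$ and a common input covariance, it does so if and only if an explicit inequality holds. Two cost levels then always suffice, and their advantage over any constant cost is unbounded as $\rho\to1$. For long-memory fractional noise, varying the cost improves the rate of convergence itself.

**Keywords** Fixed effects panel data model · Serial correlation · Generalization error · Adaptive design · Minimax optimality

## 1 Introduction

Anyone who pays for labelled data must choose between quantity and quality. A better instrument or a more careful annotator gives a less noisy label, but leaves less money for further examples. Gnecco and Nutarelli (2019) analyzed this choice for linear regression with independent errors, allowing also example-dependent costs. The analysis was carried over to fixed effects panels by Gnecco and Nutarelli (2020), and to unbalanced panels with uncorrelated errors by Gnecco, Nutarelli and Selvi (2020).

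The closest work is Gnecco, Nutarelli and Selvi (2021), hereafter GNS, where the errors of each unit form an AR(1) process. A label of cost $c\in[c_{\min},c_{\max}]$ has variance $kc^{-\alpha}$. GNS show that the large-sample generalization error of the Fixed Effects Generalized Least Squares (FEGLS) estimator is minimized at

$$c^\circ=\begin{cases}c_{\min},&\alpha<1,\\ c_{\max},&\alpha\ge1,\end{cases}\tag{1}$$

with all costs tied when $\alpha=1$. The correlation plays no role in this rule. However, its derivation relies on a matrix convergence hypothesis that is supported only numerically. It also compares only constant costs, for a single estimator.

We extend this result in three directions, always with a fixed number of units and a known noise correlation.

First, we prove the hypothesis of GNS with an exact formula for the error (Proposition 3.1). We also obtain the large-sample error for periodic cost schedules and for a broad class of stationary noises, including long memory (Theorem 3.2).

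Second, for Gaussian noise in this class, we find the asymptotic minimax error over all estimators and all sequential designs (Theorem 4.1). A design may use all earlier data to select the next unit and cost, but it does not see the next input.

Third, we solve the resulting optimization problem in the main cases. For AR(1) noise, rule (1) is optimal in this much larger class when $\rho\le0$. When $\rho>0$ and the units share an input covariance, we give a necessary and sufficient condition for its optimality (Theorem 4.2). We identify the optimal schedules for all $\rho>0$ and all $\alpha$, and for further noise models when $\alpha\ge1$ (Theorem 4.3).

The reason why rule (1) can fail is simple. Under positive correlation, a cheap label carries an amplified version of the error in its expensive neighbours, and can be used to cancel that error. A mixture of good and bad examples can therefore beat both "many but bad" and "few but good".

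Section 2 describes the model. Section 3 treats the conditional generalization error, and Section 4 the optimal trade-off. Section 5 evaluates the formulas numerically, and Section 6 discusses related work and limitations. All proofs are in the Appendices.

## 2 Background

Fix $N,p\ge1$, $k,\alpha>0$, and $0<c_{\min}<c_{\max}$. The $t$-th example of unit $n\in\{1,\dots,N\}$ has input $x_{n,t}\in\mathbb R^p$, cost $c_{n,t}\in[c_{\min},c_{\max}]$, and label

$$z_{n,t}=\eta_n+\beta'x_{n,t}+\frac{\xi_{n,t}}{s_{n,t}},\qquad s_{n,t}:=\sqrt{c_{n,t}^{\alpha}/k}.\tag{2}$$

Unit $n$ supplies examples $t=1,\dots,T_n$, and the total cost may not exceed $C$. As in GNS, the cost changes the variance of an error but not its correlation with the other errors. The parameter $(\eta_1,\dots,\eta_N,\beta)$ lies in a bounded set $\Theta$ with nonempty interior. Integrals below are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$.

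**(A1)** For each $n$, the $x_{n,t}$ are independent and identically distributed, with mean $\mu_n$, covariance $\Sigma_n$, and finite fourth moments. The matrix $\bar\Sigma:=N^{-1}\sum_n\Sigma_n$ is positive definite. The test inputs $x_i^{test}$ are square integrable and independent of the training data.

**(A2)** The sequences $(\xi_{n,t})_t$ are independent of each other and of the inputs. They have mean $0$, variance $1$, and known covariances $\mathbb E\,\xi_{n,t}\xi_{n,t+h}=\int e^{\mathrm ih\lambda}f(\lambda)$, where

$$g(\lambda):=\frac1{f(\lambda)}=\sum_{h\in\mathbb Z}\gamma_he^{\mathrm ih\lambda},\qquad\sum_h|\gamma_h|<\infty.\tag{3}$$

The continuous function $g$ may have zeros, so long memory is allowed. We set $r:=1-g(0)/\gamma_0$. For AR(1) noise with coefficient $\rho\in(-1,1)$,

$$g(\lambda)=\gamma_0(1-r\cos\lambda),\qquad\gamma_0=\frac{1+\rho^2}{1-\rho^2},\qquad r=\frac{2\rho}{1+\rho^2}.\tag{4}$$

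Let $\Psi_T$ be the covariance matrix of $(\xi_{n,1},\dots,\xi_{n,T})$, and let $D_n:=\mathrm{diag}(s_{n,t})$. Let $W_n$ be the regressor matrix of unit $n$, consisting of the $N$ unit indicators and the inputs. The Generalized Least Squares (GLS) estimate of $(\eta,\beta)$ is

$$M^{-1}\sum_nW_n'D_n\Psi_{T_n}^{-1}D_nz_n,\qquad M:=\sum_nW_n'D_n\Psi_{T_n}^{-1}D_nW_n.\tag{5}$$

To exclude degenerate samples, we replace it by $0$ when the smallest eigenvalue of $M$ is below $1$.

## 3 Conditional generalization error and its large-sample approximation

The generalization error of unit $i$, conditioned on the training inputs, is

$$R_i:=\mathbb E\left\{\big(\hat\eta_i+\hat\beta'x_i^{test}-\eta_i-\beta'x_i^{test}\big)^2\,\Big|\,\{x_{n,t}\}\right\}.\tag{6}$$

Let $\mathbf 1$ be the vector of ones, $Q:=I-\mathbf 1\mathbf 1'/T$, and $\Phi:=Q\Psi_TQ$, with Moore–Penrose pseudoinverse $\Phi^+$. The approximation of (6) in GNS assumes that $\|\Phi^+-Q\Psi_T^{-1}Q\|_2\to0$ (their Eq. (22)). This assumption always holds.

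**Proposition 3.1** *For AR(1) noise, every $\rho\in(-1,1)$, and every $T\ge2$,*

$$\|\Phi^+-Q\Psi_T^{-1}Q\|_2=\frac{2\rho^2(T-2)}{(1+\rho)\,T\,\big((1-\rho)T+2\rho\big)}.\tag{7}$$

We now let the cost vary. A *schedule* is a periodic sequence $(c_t)_{t\in\mathbb Z}$ in $[c_{\min},c_{\max}]$. Write $s_t=\sqrt{c_t^\alpha/k}$, let $\langle\cdot\rangle$ denote the average over one period, and define

$$q:=\sum_h\gamma_h\langle s_ts_{t+h}\rangle,\qquad J:=\frac{q}{\langle c_t\rangle},\qquad L:=\frac{\gamma_0\langle s_t^2\rangle}{\langle c_t\rangle}.\tag{8}$$

The numbers $J$ and $L$ measure the information gained per unit of cost about the level of a unit and about $\beta$, respectively. We call $(J,L)$ the *point* of the schedule.

A *periodic design* gives each unit a schedule and a budget share $b_n>0$, with $\sum_nb_n=1$. The unit follows its schedule for as long as the budget $b_nC$ permits.

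**Theorem 3.2** *Assume (A1) and (A2). Consider a periodic design with points $(J_n,L_n)$, where every $J_n>0$. Put $S_i:=\mathbb E(x_i^{test}-\mu_i)(x_i^{test}-\mu_i)'$. Then the GLS estimate satisfies*

$$C\,R_i\longrightarrow\frac1{b_iJ_i}+\operatorname{tr}\Big[S_i\Big(\sum_nb_nL_n\Sigma_n\Big)^{-1}\Big]\qquad(C\to\infty)\tag{9}$$

*in mean, hence in probability, uniformly on $\Theta$.*

**Remark 3.3** A constant cost $c$ has $J=g(0)c^{\alpha-1}/k$ and $L=\gamma_0c^{\alpha-1}/k$. For AR(1) noise and $b_n=1/N$, the limit (9) is

$$Nkc^{1-\alpha}\Big(\frac{1+\rho}{1-\rho}+\operatorname{tr}\Big[S_i\Big(\gamma_0\sum_n\Sigma_n\Big)^{-1}\Big]\Big),$$

which is the objective in Eq. (29) of GNS. More generally, rule (1) is the best *constant* cost for every noise in (A2) with $g(0)>0$.

## 4 Optimal trade-off between training set size and precision of supervision

### 4.1 The minimax error

An *adaptive design* proceeds in steps. At each step it either stops, or chooses a unit and a cost and then receives the next input and label of that unit. Its choices are measurable functions of the earlier data and of an independent random variable. Its total cost never exceeds $C$. Define

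$$\mathcal R(C):=\inf_{\text{designs, estimators}}\ \sup_{\Theta}\ \frac1N\sum_{i=1}^N\mathbb E\,R_i,\tag{10}$$

where the estimators are arbitrary measurable functions of the data. In this section we add the following assumption.

**(A3)** The noise is Gaussian, the inputs of different units are independent, and $x_i^{test}$ is distributed as $x_{i,1}$.

Let $\mathcal K\subset\mathbb R^2$ be the closure of the set of points of all schedules. It is compact and convex (Appendix 2).

**Theorem 4.1** *Under (A1)–(A3), $C\,\mathcal R(C)\to K^*\in(0,\infty)$ as $C\to\infty$, where*

$$K^*:=\min\left\{\frac1N\sum_n\frac1{b_nJ_n}+\operatorname{tr}\Big[\bar\Sigma\Big(\sum_nb_nL_n\Sigma_n\Big)^{-1}\Big]\right\}.\tag{11}$$

*The minimum is over shares $b_n>0$ with sum $1$ and points $(J_n,L_n)\in\mathcal K$, with $1/0=\infty$. Periodic designs with the GLS estimate come arbitrarily close to $K^*$. If all the $\Sigma_n$ are equal, then equal shares and a common schedule suffice, and*

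$$K^*=\min_{(J,L)\in\mathcal K}\Big(\frac NJ+\frac pL\Big).\tag{12}$$

Thus adaptivity and nonlinear estimation give no first-order gain over periodic designs with GLS. Gaussianity is needed only for the lower bound, so the limit is unchanged if the supremum in (10) also ranges over all noise laws satisfying (A2) with the given $f$.

### 4.2 When a constant cost is optimal

Let $\mathcal I:=[c_{\min}/c^\circ,\,c_{\max}/c^\circ]$, with $c^\circ$ as in (1). The constant schedule $c^\circ$ has the point

$$(J_0,L_0)=\big((1-r)L_0,\;L_0\big),\qquad L_0:=\gamma_0(c^\circ)^{\alpha-1}/k.$$

**Theorem 4.2** *Assume (A1)–(A3).*

1. *Suppose that $g(0)=\max g$, as for AR(1) noise with $\rho\le0$. Then $K^*$ is attained by paying $c^\circ$ for every example, with suitable shares.*

2. *Suppose that $\gamma_h\le0$ for all $h\ne0$, as for AR(1) noise with $\rho\ge0$, and that all the $\Sigma_n$ are equal. Then $(J_0,L_0)$ attains the minimum in (12) if and only if*

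$$Nr\le(1-r)\big(N+p(1-r)\big)\,\Lambda,\qquad\Lambda:=\inf_{\tau\in\mathcal I\setminus\{1\}}\frac{\tau-\tau^\alpha}{(\tau^{\alpha/2}-1)^2}.\tag{13}$$

*If (13) fails, no design whose cost is constant within each unit is asymptotically minimax, whatever the estimator.*

The number $\Lambda$ is finite and depends only on $\alpha$ and $c_{\max}/c_{\min}$. So, for AR(1) noise, (13) fails for every $\alpha$ once $\rho$ is close enough to $1$. When $\alpha=1$ one has $\Lambda=0$, and (13) fails for every $\rho>0$.

### 4.3 The optimal schedules

Call the noise *convex* if the sequence $w_h:=-\gamma_h$ ($h\ge1$) satisfies

$$\Delta_m:=w_{m-1}-2w_m+w_{m+1}\ge0\qquad(m\ge2).$$

Since $w_h\to0$, this implies $w_h\ge0$. The following noises are convex:

- AR(1) noise with $\rho>0$, for which $w_h=0$ when $h\ge2$;
- such a process plus independent white noise, for which $w_h$ is positive and geometric;
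- fractional noise, $g(\lambda)\propto|\sin(\lambda/2)|^{2d}$ with $0<d<1/2$. Here $w_1>0$, and the ratio $w_{h+1}/w_h=(h-d)/(h+1+d)$ is increasing (Hosking 1981).

For $\tau\in\mathcal I$ and rational $\omega\in[0,1]$, the *evenly spaced schedule* pays $\tau c^\circ$ when $\lfloor t\omega\rfloor>\lfloor(t-1)\omega\rfloor$, and $c^\circ$ otherwise. Thus $\omega$ is the frequency of the second cost, and $\omega=1/2$ gives strict alternation. For convex noise, put

$$H(\omega):=\frac2{\gamma_0}\sum_{m\ge2}\Delta_m\sum_{j\ge1}(m\omega-j)_+.\tag{14}$$

We show in Appendix 3 that the point of this schedule is

$$\begin{aligned}L(\tau,\omega)&=L_0\,\frac{1+\omega(\tau^\alpha-1)}{1+\omega(\tau-1)},\\[2pt] J(\tau,\omega)&=(1-r)L(\tau,\omega)+L_0\,\frac{(\tau^{\alpha/2}-1)^2\,\big(r\omega-H(\omega)\big)}{1+\omega(\tau-1)}.\end{aligned}\tag{15}$$

By continuity, (15) defines a point of $\mathcal K$ for every real $\omega\in[0,1]$. For AR(1) noise, $H(\omega)=r(2\omega-1)_+$, which vanishes on $[0,1/2]$.

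**Theorem 4.3** *Assume (A1)–(A3). In each of the following cases, the minima (11) and (12) are unchanged when $\mathcal K$ is replaced by the stated points (15).*

1. *For AR(1) noise with $0<\rho<1$ and any $\alpha>0$: the points with $\tau\in\mathcal I$ and $0\le\omega\le1/2$. If $\alpha\ge1$, one can fix $\tau=c_{\min}/c_{\max}$.*

2. *For any convex noise and $\alpha\ge1$: the points with $\tau=c_{\min}/c_{\max}$ and $0\le\omega\le1$.*

With a common input covariance, the optimization over all designs and estimators therefore reduces to minimizing the explicit function $N/J(\tau,\omega)+p/L(\tau,\omega)$ of one or two variables. A rational minimizer $\omega$ gives a periodic design that attains $K^*$. An irrational one is approached by rational frequencies.

**Corollary 4.4** *Assume (A1)–(A3).*

1. *For AR(1) noise and equal $\Sigma_n$, the ratio of the best constant-cost limit $N/J_0+p/L_0$ to $K^*$ grows at least like $(1-\rho)^{-2}$ as $\rho\uparrow1$.*

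2. *For fractional noise, every design whose cost is constant within each unit has worst-case error at least of order $C^{-(1-2d)}$, whatever the estimator. Alternating $c_{\min}$ and $c_{\max}$ gives an error of order $C^{-1}$.*

**Remark 4.5** Suppose that a design may inspect all the training inputs in advance. With $J_{\max}:=\max_{\mathcal K}J$, its limiting minimax constant is still at least $N/J_{\max}$, while

$$K^*\le\frac N{J_{\max}}\Big(1+\frac{p\max g}{N\gamma_0}\Big).$$

For AR(1) noise, such foresight can therefore gain at most a factor $1+2p/N$.

## 5 Numerical results

We take the values $N=20$, $p=5$, $c_{\min}=2$, $c_{\max}=4$ used by GNS, with AR(1) noise and a common input covariance. Table 1 compares the best constant cost with the schedule $2,4,2,4,\dots$. Its entries are evaluations of (9) and (15), not simulations.

**Table 1** Limiting error of the best constant cost, divided by that of strict alternation

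| | $\rho=0.3$ | $\rho=0.6$ | $\rho=0.9$ |
|---|---|---|---|
| $\alpha=0.5$ | 0.82 | 0.89 | 2.94 |
| $\alpha=1$ | 1.06 | 1.41 | 11.14 |
| $\alpha=1.5$ | 1.02 | 1.68 | 20.02 |

For $\alpha=0.5$ one has $\Lambda\approx16.4$. Condition (13) requires $\Lambda$ to be at least about $1.1$ for $\rho=0.3$, and at least about $7.3$ for $\rho=0.6$. In these two cases the constant cost is asymptotically minimax. In the other seven it is beaten, including two of the three settings with $\rho=0.3$ simulated by GNS.

## 6 Discussion and possible extensions

To our knowledge, the minimax constant (11), the criterion (13), and the solution of this budget problem by the schedules (15) are new. Several ingredients are not.

Noise cancellation between correlated measurements of unequal variance is well known; see, for example, Sinclair et al. (2017). Placing a signal at frequencies where the noise is weak is the principle of optimal input design (Mehra 1974). Kiefer and Wynn (1984) optimized treatment sequences under autoregressive errors. Here the design acts on the noise level, and its cost also determines the sample size.

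The optimality of evenly spaced binary sequences for convex interactions is due to Hubbard (1978) and Pokrovsky and Uimin (1978). We reprove the form we need. Such sequences also arise when tracking a time series with costly observations (Dance and Silander 2019).

Lemma A.1 below is a version of classical regression asymptotics (Grenander and Rosenblatt 1957). The constant-cost rate in Corollary 4.4 agrees with Adenstedt (1974); see also the survey by Ginovyan (2026). Minimax data collection under a budget, for independent samples from several sources, is studied by Harding, Singh and Kandasamy (2026).

The gains found here depend on model (2), in which the cost rescales one underlying noise process. They need not occur if changing the cost also changes the source of the errors. For $\alpha<1$ and convex noise other than AR(1), we have the constant (11) and the criterion (13), but no explicit optimal schedule when (13) fails. We also leave open the exact constant for designs that see inputs in advance, the case of unknown $f$, and the case of growing $N$.

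## Appendix 1: proofs of the results in Section 3

**Proof of Proposition 3.1** Write $\Psi=\Psi_T$ and

$$\Pi:=\Psi^{-1}-\frac{\Psi^{-1}\mathbf 1\mathbf 1'\Psi^{-1}}{\mathbf 1'\Psi^{-1}\mathbf 1}.$$

This matrix is symmetric and $\Pi\mathbf 1=0$, so $\Pi=Q\Pi Q$ and $\Pi\Phi=\Pi\Psi Q=Q$. Thus $\Pi$ and $\Phi$ vanish on $\mathbf 1$ and are mutually inverse on its orthogonal complement. Hence $\Phi^+=\Pi$, a form of a classical identity (Khatri 1966).

It follows that $Q\Psi^{-1}Q-\Phi^+$ has rank at most one, with norm $\|Q\Psi^{-1}\mathbf 1\|^2/(\mathbf 1'\Psi^{-1}\mathbf 1)$. For AR(1) noise, the tridiagonal form of $\Psi^{-1}$ gives

$$(1+\rho)\Psi^{-1}\mathbf 1=(1-\rho)\mathbf 1+\rho\,(1,0,\dots,0,1)'.$$

The numerator is therefore $\rho^2(2-4/T)/(1+\rho)^2$, and the denominator is $((1-\rho)T+2\rho)/(1+\rho)$. ∎

Let $\Gamma_T:=(\gamma_{t-t'})_{t,t'\le T}$ and $s_{\max}:=\sqrt{c_{\max}^\alpha/k}$. Take any two-sided sequence with $|s_t|\le s_{\max}$, and write $s=(s_1,\dots,s_T)'$. Counting the terms with $t+h\notin[1,T]$ gives

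$$\Big|s'\Gamma_Ts-\sum_{t=1}^T\sum_h\gamma_hs_ts_{t+h}\Big|\le\epsilon(T):=s_{\max}^2\sum_h|\gamma_h|\min(|h|,T).\tag{A.1}$$

By (3) and dominated convergence, $\epsilon(T)=o(T)$.

For a schedule of period $\ell$, write $s_t=\sum_{j=0}^{\ell-1}\hat s_je^{\mathrm i\lambda_jt}$ with $\lambda_j=2\pi j/\ell$. Then

$$q=\sum_j|\hat s_j|^2g(\lambda_j),\qquad\text{so}\qquad0\le q\le\langle s_t^2\rangle\max g.\tag{A.2}$$

**Lemma A.1** *Under (A2), $\Psi_T^{-1}\preceq\Gamma_T\preceq(\max g)I$. Moreover, for every schedule,*

$$\frac1Ts'\Psi_T^{-1}s\to q,\qquad\frac1T\sum_{t\le T}s_t^2(\Psi_T^{-1})_{tt}\to\gamma_0\langle s_t^2\rangle.$$

**Proof**

(i) For $y,v\in\mathbb R^T$, Parseval's identity and the Cauchy–Schwarz inequality with weights $g$ and $f=1/g$ give $(y'v)^2\le(y'\Gamma_Ty)(v'\Psi_Tv)$. Taking $v=\Psi_T^{-1}y$ yields $\Psi_T^{-1}\preceq\Gamma_T$. The bound on $\Gamma_T$ follows from Parseval's identity.

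(ii) By (i) and (A.1), $s'\Psi_T^{-1}s\le Tq+o(T)$. For the converse, set

$$v_t:=\sum_h\gamma_hs_{t+h}=\sum_j\hat s_jg(\lambda_j)e^{\mathrm i\lambda_jt},$$

and use $s'\Psi_T^{-1}s\ge2s'v-v'\Psi_Tv$. Clearly $s'v=Tq+O(1)$. With $E_j(\lambda):=\sum_{t\le T}e^{\mathrm i(\lambda_j-\lambda)t}$,

$$v'\Psi_Tv=\int\Big|\sum_j\hat s_jg(\lambda_j)E_j\Big|^2f.$$

Only indices with $g(\lambda_j)>0$ contribute. At these frequencies the integrable function $f$ is continuous, so Fejér's theorem gives $T^{-1}\int|E_j|^2f\to1/g(\lambda_j)$.

For $j\ne j'$, at each $\lambda$ one of $E_j,E_{j'}$ is bounded by a constant depending only on $\ell$. Hence $|E_jE_{j'}|\le\mathrm{const}\,(|E_j|+|E_{j'}|)$, and the cross terms are $O(\sqrt T)$ by Cauchy–Schwarz. Thus $v'\Psi_Tv=Tq+o(T)$, which proves the first limit.

(iii) The number $1/(\Psi_T^{-1})_{tt}$ is the error variance of the best linear interpolation of $\xi_t$ from the other variables with indices in $[1,T]$. As $\min(t,T-t)\to\infty$, it tends to the error variance of interpolation from all other indices. By Kolmogorov (1941), the latter is $(\int1/f)^{-1}=1/\gamma_0$. Since $(\Psi_T^{-1})_{tt}\le\gamma_0$, averaging proves the second limit. ∎

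From now on we use the coordinates $(\theta,\beta)$, where $\theta_n:=\eta_n+\beta'\mu_n$, and the centred inputs $u_{n,t}:=x_{n,t}-\mu_n$. Let $U_n$ have rows $u_{n,t}'$, and let $\tilde M$ be the matrix $M$ in these coordinates. Unit $n$ contributes

$$[\mathbf 1,U_n]'B_n[\mathbf 1,U_n],\qquad B_n:=D_n\Psi_{T_n}^{-1}D_n,$$

to the $(\theta_n,\beta)$ block of $\tilde M$.

**Proof of Theorem 3.2** Put $M_\infty:=\mathrm{diag}\big(b_1J_1,\dots,b_NJ_N,\sum_nb_nL_n\Sigma_n\big)$, which is positive definite. Since $T_n=b_nC/\langle c_{n,t}\rangle+O(1)$, Lemma A.1 gives $\mathbb E\tilde M/C\to M_\infty$. We claim that, for every $\varepsilon>0$,

$$\mathrm{Prob}\big(\|\tilde M/C-M_\infty\|>\varepsilon\big)=o(1/C).\tag{A.3}$$

Fix a unit and drop its index. By polarization, it suffices to treat $\mathbf 1'B\zeta$ and $\zeta'B\zeta$, where $\zeta_t=a'u_t$ for a fixed vector $a$. Lemma A.1 gives $\|B\|_2=O(1)$. Hence $\|B\mathbf 1\|^2=O(T)$ and $\sum_{t,t'}B_{tt'}^2=O(T)$.

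For martingale differences $Y_t$, the inequalities of Burkholder (1973) and Minkowski give

$$\Big\|\sum_tY_t\Big\|_{L^4}^2\le\mathrm{const}\sum_t\|Y_t\|_{L^4}^2.$$

Apply this once to $\mathbf 1'B\zeta$, and twice to $\sum_t\zeta_t\sum_{t'<t}B_{tt'}\zeta_{t'}$. Both have fourth moment $O(T^2)$, so they exceed $\varepsilon T$ in absolute value with probability $O(T^{-2})$.

In the remaining sum $\sum_tB_{tt}(\zeta_t^2-\mathbb E\zeta_t^2)$, split $\zeta_t^2$ according to whether it exceeds a level $m$, and centre both parts. The bounded part again has fourth moment $O(T^2)$. The other part has variance at most $\mathrm{const}\cdot T\,\mathbb E[\zeta_1^4;\zeta_1^2>m]$. Markov's inequality, followed by $T\to\infty$ and then $m\to\infty$, shows that this sum exceeds $\varepsilon T$ in absolute value with probability $o(1/T)$. This proves (A.3).

Off the event in (A.3), for small $\varepsilon$ and large $C$, the estimate is not replaced by $0$. It is then conditionally unbiased with covariance $\tilde M^{-1}$. So $CR_i$ differs from the right side of (9) by $O(\varepsilon)$.

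On that event, $R_i$ is bounded by a constant, because either $\|M^{-1}\|_2\le1$ or the estimate is $0$ and $\Theta$ is bounded. The event therefore contributes $o(1)$ to the mean absolute difference. Let $\varepsilon\to0$. ∎

## Appendix 2: proof of Theorem 4.1

**(i) The set $\mathcal K$.** It is bounded by (A.2), hence compact. Given two schedules, form a new period from $T_1$ terms of the first and $T_2$ terms of the second, using whole periods of each. By (A.1), applied to each block,

$$(T_1+T_2)q=T_1q_1+T_2q_2+o(T_1+T_2).$$

The sums of $s_t^2$ and of $c_t$ are additive. Letting $T_1,T_2\to\infty$ in a suitable ratio produces any convex combination of the two points. So $\mathcal K$ is convex.

Some schedule has $J>0$. Indeed, $g$ is positive at some frequency $2\pi j/\ell$. A schedule of period $\ell$ with exactly one exceptional cost per period has all $\hat s_j\neq0$, so (A.2) applies. Hence the infimum in (11) is finite.

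**(ii) The Fisher information of an adaptive design.** Let $A$ be the infinite lower triangular matrix, with positive diagonal, whose leading blocks satisfy $A_T'A_T=\Psi_T^{-1}$. The innovations

$$e_{n,t}=\sum_{t'\le t}A_{tt'}\,s_{n,t'}\,(z_{n,t'}-\theta_n-\beta'u_{n,t'})=\sum_{t'\le t}A_{tt'}\xi_{n,t'}$$

are independent standard normal variables.

Whether example $(n,t)$ is collected, its cost, and everything observed before it are determined without $x_{n,t}$ and $e_{n,t}$. Hence, at each step, the new input and the new innovation are independent of the past and have their unconditional laws.

Up to factors free of the parameter, the likelihood is therefore $\exp(-\frac12\sum e_{n,t}^2)$, summed over the collected examples. The score is $-\sum e_{n,t}\nabla e_{n,t}$, and each gradient is known before the corresponding label is drawn. So the score is a sum of at most $C/c_{\min}$ square integrable martingale differences. It has mean zero, and its covariance is

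$$\mathbb E\sum\nabla e_{n,t}\nabla e_{n,t}'=\mathbb E\tilde M.$$

**(iii) Bounds on the diagonal blocks.** Choose a cube of parameters $(\theta,\beta)$ corresponding to a subset of $\Theta$. Put on it a product prior with squared-cosine marginals, vanishing at the boundary. Its Fisher information is $I_0I$ for some finite $I_0$. Expectations now include this prior.

Let $C_n$ be the amount spent on unit $n$. Let $(J^{(n)},L^{(n)})$ be the point of the schedule obtained by repeating its realized costs periodically; choose any point of $\mathcal K$ if $T_n=0$. Lemma A.1 and (A.1) give

$$\mathbb E\tilde M_{\theta_n\theta_n}\le\mathbb E[C_nJ^{(n)}]+\epsilon(C/c_{\min}).\tag{A.4}$$

Lemma A.1 also gives

$$\mathbb E\tilde M_{\beta\beta}\preceq\sum_n\mathbb E\sum_{t,t'\le T_n}\gamma_{t-t'}s_{n,t}s_{n,t'}u_{n,t}u_{n,t'}'=\sum_n\mathbb E[C_nL^{(n)}]\,\Sigma_n.\tag{A.5}$$

To see the equality, take $t'\le t$. The event $\{t\le T_n\}$ and both costs are determined before $u_{n,t}$ is drawn, and so is $u_{n,t'}$ if $t'<t$. The off-diagonal terms thus have mean zero. The diagonal terms give $\gamma_0\mathbb E[\sum_{t\le T_n}s_{n,t}^2]\Sigma_n$.

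Set $b_n:=\mathbb EC_n/C$ and

$$(J_n,L_n):=\frac{\mathbb E[C_n(J^{(n)},L^{(n)})]}{\mathbb EC_n},$$

choosing any point of $\mathcal K$ if $\mathbb EC_n=0$. These points lie in $\mathcal K$ by convexity. We have $\sum_nb_n\le1$, and we enlarge the shares so that they sum to $1$, which only weakens the bounds.

**(iv) The lower bound.** Let $\vartheta$ be either $\theta_n$ or $\beta$. The van Trees inequality (Gill and Levit 1995) states that every estimator of finite Bayes risk satisfies

$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)'\succeq(\mathbb E\tilde M_{\vartheta\vartheta}+I_0I)^{-1}.\tag{A.6}$$

Indeed, let $Z$ be the $\vartheta$-gradient of the logarithm of the joint density of parameter and data. Integration by parts gives $\mathbb E(\hat\vartheta-\vartheta)Z'=I$. Step (ii) gives $\mathbb EZZ'=\mathbb E\tilde M_{\vartheta\vartheta}+I_0I$. Cauchy–Schwarz then yields (A.6).

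By (A3), with $\hat\theta_i:=\hat\eta_i+\hat\beta'\mu_i$, the average error equals

$$\frac1N\sum_i\mathbb E(\hat\theta_i-\theta_i)^2+\mathbb E(\hat\beta-\beta)'\bar\Sigma(\hat\beta-\beta).$$

The worst-case error is at least its prior average. Put $\delta:=(\epsilon(C/c_{\min})+I_0)/C$, which tends to $0$. Then (A.4)–(A.6) show that $C$ times the worst-case error is at least

$$F_\delta:=\frac1N\sum_n\frac1{b_nJ_n+\delta}+\operatorname{tr}\Big[\bar\Sigma\Big(\sum_nb_nL_n\Sigma_n+\delta I\Big)^{-1}\Big].\tag{A.7}$$

The functions $F_\delta$ are continuous on the compact product of the closed simplex and $\mathcal K^N$. As $\delta\downarrow0$, they increase to the objective of (11), taken to be infinite when some $b_nJ_n=0$. By compactness, the minimum in (11) is attained, it is positive, and $\min F_\delta\uparrow K^*$. Hence $\liminf C\mathcal R(C)\ge K^*$.

**(v) The upper bound.** At a minimizer, every $b_nJ_n>0$, so the objective is continuous there. Approximate its points by points of schedules, and apply Theorem 3.2 with $S_i=\Sigma_i$. This gives $\limsup C\mathcal R(C)\le K^*$.

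**(vi) Equal covariances.** Put $(J,L):=\sum_nb_n(J_n,L_n)\in\mathcal K$. The trace in (11) equals $p/L$, and Cauchy–Schwarz gives $N^{-1}\sum_n(b_nJ_n)^{-1}\ge N/J$. Equality holds for equal shares and equal points. This proves (12). ∎

**Proof of Remark 4.5** If all inputs are known in advance, the score computation in step (ii) and the bound (A.4) remain valid. The first term of (A.7) then gives the limiting lower bound $N/J_{\max}$.

For the upper bound, use equal shares and a common point with $J=J_{\max}$. The objective of (11) is then $N/J+p/L$, and $L\ge\gamma_0J/\max g$ by (A.2). For AR(1) noise, $\max g/\gamma_0=1+|r|<2$. ∎

## Appendix 3: proofs of the results on optimal schedules

Say that a point *dominates* another if both of its coordinates are at least as large. Replacing a point by one that dominates it cannot increase (11) or (12).

For a schedule, put $\tau_t:=c_t/c^\circ\in\mathcal I$ and $y_t:=\tau_t^{\alpha/2}-1$. By (1), $\tau^\alpha\le\tau$ on $\mathcal I$. Since $1$ is an endpoint of $\mathcal I$, all products $y_ty_{t'}$ are nonnegative. Expanding (8), and using $\tau_t^\alpha=1+2y_t+y_t^2$, gives

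$$L=L_0\frac{\langle\tau_t^\alpha\rangle}{\langle\tau_t\rangle},\qquad J=(1-r)L+L_0\frac{r\langle y_t^2\rangle-X}{\langle\tau_t\rangle},\qquad X:=\frac2{\gamma_0}\sum_{h\ge1}w_h\langle y_ty_{t+h}\rangle.\tag{A.8}$$

**Proof of Theorem 4.2**

(1) Every schedule has $L\le L_0$. By (A.2), it also has $J\le g(0)L/\gamma_0\le J_0$. So $(J_0,L_0)$ dominates all of $\mathcal K$.

(2) If $r=1$, then $J_0=0$, and both the optimality of $(J_0,L_0)$ and (13) fail. Let $r<1$. The objective of (12) is convex, and its gradient at $(J_0,L_0)$ is a negative multiple of $(N,p(1-r)^2)$. So this point is a minimizer if and only if every schedule satisfies

$$NJ+p(1-r)^2L\le NJ_0+p(1-r)^2L_0.$$

By (A.8), this is equivalent to

$$N\big(r\langle y_t^2\rangle-X\big)\le(1-r)\big(N+p(1-r)\big)\langle\tau_t-\tau_t^\alpha\rangle.\tag{A.9}$$

Since $X\ge0$, condition (13) implies (A.9).

Conversely, take one cost $\tau c^\circ$ in each period of length $\ell$, with all other costs equal to $c^\circ$. Put $y=\tau^{\alpha/2}-1$. Then $\ell\langle y_t^2\rangle=y^2$, while

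$$\ell X=\frac{2y^2}{\gamma_0}\sum_{j\ge1}w_{j\ell}\longrightarrow0\qquad(\ell\to\infty).$$

Multiplying (A.9) by $\ell$ and passing to the limit, for each $\tau\neq1$, gives (13).

Finally, suppose that costs are constant within units. Then every point $(J^{(n)},L^{(n)})$ in Appendix 2 can be taken to be dominated by $(J_0,L_0)$. The bound (A.7) gives a limiting constant of at least $N/J_0+p/L_0$. This exceeds $K^*$ when (13) fails. ∎

**Proof of Eq. (15)** Consider any schedule with the two costs $c^\circ$ and $\tau c^\circ$. Let $\chi_t$ indicate the second cost, and put $\omega=\langle\chi_t\rangle$. Summing second differences twice gives

$$w_h=\sum_{m\ge2}\Delta_m(m-h)_+.$$

Let $V_{t,m}:=\chi_{t+1}+\dots+\chi_{t+m}$. The convex function $\psi(x):=\sum_{j\ge1}(x-j)_+$ equals $\binom x2$ at nonnegative integers. Counting pairs in a window and applying Jensen's inequality gives

$$\sum_{h\ge1}(m-h)_+\langle\chi_t\chi_{t+h}\rangle=\langle\psi(V_{t,m})\rangle\ge\psi(m\omega).$$

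Therefore

$$X\ge(\tau^{\alpha/2}-1)^2H(\omega).\tag{A.10}$$

For the evenly spaced schedule, $V_{t,m}=\lfloor(t+m)\omega\rfloor-\lfloor t\omega\rfloor$ takes only the values $\lfloor m\omega\rfloor$ and $\lceil m\omega\rceil$. The function $\psi$ is affine between them, so equality holds in (A.10). Substitution in (A.8) proves (15).

This also shows that the point (15) dominates the point of every schedule with the same two costs and the same frequency. Each term of (14) is convex and bounded by its value at $\omega=1$, and $H(1)=2\sum_hw_h/\gamma_0=r$. So $H$ is convex and continuous on $[0,1]$. ∎

**Proof of Theorem 4.3, part 1** Alternating two costs $a$ and $b$ gives the point

$$P(a,b)=\frac{\gamma_0}{k(a+b)}\Big(a^\alpha+b^\alpha-2r(ab)^{\alpha/2},\ a^\alpha+b^\alpha\Big).$$

Only neighbouring terms interact in (8). Hence the point of any schedule is the average of the $P(c_t,c_{t+1})$, with weights proportional to $c_t+c_{t+1}$. So $\mathcal K$ is the convex hull of the compact set of points $P(a,b)$.

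If $\alpha=1$, the second coordinate is constant, and $P(c_{\min},c_{\max})$ dominates $\mathcal K$. Now let $\alpha\ne1$.

Every point of $\mathcal K$ is dominated by a point $P^*\in\mathcal K$ that no other point of $\mathcal K$ dominates. By separation, $P^*$ maximizes $\kappa_1J+\kappa_2L$ over $\mathcal K$ for some $\kappa_1,\kappa_2\ge0$ with sum $1$. Thus $P^*$ is a convex combination of points $P(a,b)$ for which $(a,b)$ maximizes

$$G(a,b):=\frac{a^\alpha+b^\alpha-2\tilde r(ab)^{\alpha/2}}{a+b},\qquad\tilde r:=\kappa_1r\in[0,1).$$

The function $G$ is positive and homogeneous of degree $\alpha-1$. A maximizing pair must therefore contain $c^\circ$, since otherwise it could be rescaled to increase $G$. So it has the form $(c^\circ,\tau c^\circ)$, where $\tau$ maximizes $G(1,\tau)$ on $\mathcal I$.

We claim that at most one maximizer $\tau$ differs from $1$, and that for $\alpha>1$ it can only be $c_{\min}/c_{\max}$. If $\tilde r=0$, the only maximizer is $1$. Otherwise, the maximum $\nu$ lies in $(0,1)$. The function

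$$\phi(\tau):=(1-\nu)-2\tilde r\tau^{\alpha/2}+\tau^\alpha-\nu\tau$$

is nonpositive on $\mathcal I$ and vanishes at every maximizer. At an interior maximizer its zero is at least double.

We use Descartes' rule for real exponents (Jameson 2006): the number of positive zeros, with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent.

- If $\alpha<1$, there are three sign changes. Since $\phi(0+)>0\ge\phi(1)$, one zero lies in $(0,1]$. Two maximizers larger than $1$ would supply at least three more zeros, which is impossible.
- If $\alpha>1$, there are two sign changes. Since $\phi(1)\le0$ and $\phi(\tau)\to\infty$, one zero lies in $[1,\infty)$. An interior maximizer would supply two more, which is impossible.

This proves the claim. Consequently, $P^*$ lies on the segment joining $P(c^\circ,c^\circ)$ to a single point $P(c^\circ,\tau c^\circ)$.

For $0\le\omega\le1/2$ we have $H(\omega)=0$. The coordinates (15) are then ratios of affine functions of $\omega$ with a common positive denominator. They trace exactly that segment. ∎

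**Proof of Theorem 4.3, part 2** Fix $\tau=c_{\min}/c_{\max}$. Let $\mathcal D\subset\mathbb R^2$ be the closed set of points dominated by some point (15) with $\omega\in[0,1]$.

The set $\mathcal D$ is convex. Indeed, the coordinates (15) have concave numerators and the common affine denominator $D(\omega)=1+\omega(\tau-1)>0$. So the combination of the points at $\omega_1,\omega_2$ with weights $a_1,a_2$ is dominated by the point at the average of $\omega_1,\omega_2$ with weights proportional to $a_j/D(\omega_j)$.

Suppose that the point of some schedule, of period $\ell$, is outside $\mathcal D$. Separation gives $\kappa_1,\kappa_2\ge0$ such that

$$\kappa_1J+\kappa_2L>\nu:=\max_{\mathcal D}(\kappa_1J+\kappa_2L)\ge0.$$

Equivalently,

$$\mathcal L:=\kappa_1q+\kappa_2\gamma_0\langle s_t^2\rangle-\nu\langle c_t\rangle>0.$$

Vary one cost $c$ of the period, keeping the others fixed. Since $\gamma_h\le0$ for $h\ne0$,

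$$\mathcal L=A_1c^\alpha-A_2c^{\alpha/2}-\nu c/\ell+\mathrm{const},\qquad A_2\ge0.$$

The derivative, divided by $c^{\alpha-1}$, is

$$\alpha A_1-\frac\alpha2A_2c^{-\alpha/2}-\frac\nu\ell c^{1-\alpha},$$

which is nondecreasing because $\alpha\ge1$. So $\mathcal L$ attains its maximum over $c$ at an endpoint of $[c_{\min},c_{\max}]$.

Treating the $\ell$ costs in turn, we obtain a schedule that uses only $c_{\min}$ and $c_{\max}$ and still has $\mathcal L>0$. By (A.10), its point lies in $\mathcal D$, which forces $\mathcal L\le0$. This contradiction proves $\mathcal K\subset\mathcal D$. ∎

**Proof of Corollary 4.4**

(1) We have $L_0(N/J_0+p/L_0)=N/(1-r)+p$, and $1-r=(1-\rho)^2/(1+\rho^2)$. For strict alternation with any fixed $\tau\ne1$, Eq. (15) shows that $J/L_0$ and $L/L_0$ stay bounded away from zero as $\rho\uparrow1$. So $L_0K^*$ stays bounded.

(2) Here $g(0)=0$, so every constant schedule has $J=0$. The ratio formula in Section 4.3 gives $w_h=O(h^{-1-2d})$, so $\epsilon(T)=O(T^{1-2d})$. By (A.4) and (A.6), the Bayes error of each $\theta_n$ is at least of order $C^{-(1-2d)}$.

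Alternation has $J>0$ by (A.2), since $g(\pi)>0$. Theorem 3.2 then gives an error of order $C^{-1}$. ∎

## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Annals of Statistics, 2*, 1095–1107.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability, 1*, 19–42.

Dance, C. R., & Silander, T. (2019). Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research, 20*. arXiv:1703.10010.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Gnecco, G., & Nutarelli, F. (2019). On the trade-off between number of examples and precision of supervision in machine learning problems. *Optimization Letters*. doi:10.1007/s11590-019-01486-x.

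Gnecco, G., & Nutarelli, F. (2020). Optimal trade-off between sample size and precision of supervision for the fixed effects panel data model. *Lecture Notes in Computer Science, 11943*.

Gnecco, G., Nutarelli, F., & Selvi, D. (2020). Optimal trade-off between sample size, precision of supervision, and selection probabilities for the unbalanced fixed effects panel data model. *Soft Computing, 24*, 15937–15949.

Gnecco, G., Nutarelli, F., & Selvi, D. (2021). Optimal data collection design in machine learning: The case of the fixed effects generalized least squares panel data model. *Machine Learning, 110*, 1549–1584.

Grenander, U., & Rosenblatt, M. (1957). *Statistical analysis of stationary time series*. Wiley.

Harding, M. O., Singh, V., & Kandasamy, K. (2026). Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika, 68*, 165–176.

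Hubbard, J. (1978). Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Physical Review B, 17*, 494–505.

Jameson, G. J. O. (2006). Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. *Mathematical Gazette, 90*, 223–234.

Khatri, C. G. (1966). A note on a MANOVA model applied to problems in growth curve. *Annals of the Institute of Statistical Mathematics, 18*, 75–86.

Kiefer, J., & Wynn, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Annals of Statistics, 12*, 431–450.

Kolmogorov, A. N. (1941). Interpolation and extrapolation of stationary random sequences. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 5*, 3–14.

Mehra, R. K. (1974). Optimal input signals for parameter estimation in dynamic systems: Survey and new results. *IEEE Transactions on Automatic Control, 19*, 753–768.

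Pokrovsky, V. L., & Uimin, G. V. (1978). On the properties of monolayers of adsorbed atoms. *Journal of Physics C, 11*, 3535–3549.

Sinclair, J., Hallaji, M., Steinberg, A. M., Tollaksen, J., & Jordan, A. N. (2017). Weak-value amplification and optimal parameter estimation in the presence of correlated noise. arXiv:1703.01496.
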